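# The Limits of Stationary Porous Designs in the Topology Optimization of Planar Stokes Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channels of minimal power for a Stokes flow are usually computed by replacing the solid with a porous material of small permeability. Evgrafov (*Appl. Math. Optim.*, vol. 52, pp. 263–277, 2005) justified this practice for globally optimal solutions of the porous problems. We show that in two dimensions the limit can be taken along arbitrary *stationary points*, without any regularization of the design. We assume that their power is bounded above, and that it stays below a negative constant if the boundary velocity is zero.

For general data the velocities are uniformly Hölder continuous in the interior, and each limit solves the Stokes equations wherever it does not vanish. Suppose also that the boundary velocity has zero flux through each boundary component and satisfies a regularity condition, which holds for separate parabolic inlets and outlets on a rectangle. Then, along a subsequence, the velocities converge strongly in $H^1$, the powers converge, and the limit satisfies a weak form of Pironneau's optimality condition. If, further, the volume multipliers have a positive limit, the designs converge strongly to a zero–one design.

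**Key Words.** Topology optimization, Stokes flow, Brinkman equations, Stationary points, Free boundary problems.

**AMS Classification.** 49Q10, 49J45, 76D55, 35R35.

## 1. Introduction

In the model of Borrvall and Petersson [BP], a flow domain is designed by distributing two porous materials, one almost impermeable ("dark-grey") and one almost free of resistance ("light-grey"). Evgrafov [Ev] proved that the underlying problem with true solid and true fluid has a solution. He also showed that global minimizers of the porous problems accumulate at such solutions as the two permeabilities tend to their extreme values [Ev, Theorem 6.3]. The velocities converge weakly, and the designs converge strongly if the limiting flow fills the available volume.

As he points out after that theorem, its hypothesis is hard to meet in practice. The porous problems are not convex, and an algorithm can only be expected to find a stationary point. Papadopoulos, Farrell, and Surowiec [PFS] have since computed many distinct local solutions of a single problem. The finite element approximation of isolated local minimizers at a *fixed* permeability is analyzed in [PS].

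A stationary point cannot be compared with a competitor, and two things may then go wrong as the permeability vanishes. The dark-grey material may break into a cloud of tiny obstacles, which leaves a Darcy term in the limiting fluid [Al1]. The light-grey material may form many thin channels, which carry no flux in the limit and still dissipate power.

For the scalar one-phase Bernoulli problem, the limits of critical points are described by Berestycki, Caffarelli, and Nirenberg [BCN], Weiss [We], and Kriventsov and Weiss [KW]; see also [Re]. These works use the maximum principle or monotonicity formulas for the Laplacian. De Philippis, Hirsch, and Nahon [DHN] prove Lipschitz regularity for *minimizers* of the black–white Stokes problem, and for planar *stationary* solutions, scalar or vectorial, in the case of the Laplacian. Minimizers of a related fourth-order problem are studied in [LN]. We know of no corresponding compactness result for stationary points under the incompressibility constraint.

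We obtain one in the plane. It applies to any sequence of stationary points whose power is bounded above (eventually by a negative constant, if the boundary velocity is zero). Theorem 4.1 excludes clouds of obstacles for all the planar data allowed in [Ev]. Theorem 6.4, the main result, excludes any loss of power when the boundary velocity satisfies condition (G) of Section 5. It identifies the limit as a critical point of the black–white problem, and gives strong convergence of the designs when the limiting volume multiplier is positive. We do not treat three-dimensional flows.

The paper is organized as follows. Section 2 fixes the notation and the optimality conditions. Section 3 contains interior estimates that do not depend on the permeability, and Section 4 uses them to pass to the limit. In Section 5 we show that the dark-grey material stays away from inlets and outlets. The main theorem is proved in Section 6, and an example in Section 7 shows that it has no local version. Open questions are collected in Section 8.

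## 2. Prerequisites

### 2.1. *Notation*

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain with boundary $\Gamma$ and outer normal $n$. Let $f\in L^2(\Omega)$ and $g\in H^{1/2}(\Gamma)$ be vector fields with $\int_\Gamma g\cdot n=0$. We write $\mathcal U_{\rm div}$ for the set of solenoidal fields in $H^1(\Omega)$ with trace $g$, and put $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$ and $\nabla^\perp=(-\partial_2,\partial_1)$.

Let $0\le\underline\alpha_k\to0$, $\overline\alpha_k\to\infty$, $\beta_k=\overline\alpha_k-\underline\alpha_k>0$, and let $\gamma_k\to\gamma$ in $(0,1)$. Define
$$\mathcal H_k=\Big\{\rho\in L^\infty(\Omega)\ \Big|\ 0\le\rho\le1,\ \int_\Omega\rho\le\gamma_k|\Omega|\Big\},$$
$$\mathcal J^{\mathcal S}(u)=\frac12\int_\Omega|\nabla u|^2-\int_\Omega f\cdot u,\qquad \mathcal J_k(\rho,u)=\mathcal J^{\mathcal S}(u)+\frac12\int_\Omega\big(\underline\alpha_k+\beta_k(1-\rho)\big)|u|^2 .$$
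The minimization of $\mathcal J_k$ over $\mathcal H_k\times\mathcal U_{\rm div}$ is problem (13) of [Ev], with the range of the design mapped affinely onto $[0,1]$.

### 2.2. *Stationary Pairs*

We call $(\rho_k,u_k)\in\mathcal H_k\times\mathcal U_{\rm div}$ *stationary* if $u_k$ minimizes $\mathcal J_k(\rho_k,\cdot)$ and $\rho_k$ minimizes $\mathcal J_k(\cdot,u_k)$. Since $\mathcal J_k$ is convex in each variable, these are exactly the first-order necessary conditions. In particular, they hold at every local minimizer.

Put $a_k=\beta_k(1-\rho_k)$ and $f_k=f-\underline\alpha_ku_k$, and drop the index for a moment. The first condition says that
$$-\Delta u+au+\nabla p=f,\qquad \operatorname{div}u=0,\qquad a=\beta(1-\rho), \tag{1}$$
for some pressure $p$. The second says that $\rho$ maximizes $\int\rho|u|^2$. Hence there is a threshold $c\ge0$ such that
$$\rho=1\ \text{ a.e. on }\{|u|>c\},\qquad \rho=0\ \text{ a.e. on }\{|u|<c\}, \tag{2}$$
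and the volume constraint is active if $c>0$. The number $\Lambda=\beta c^2$ is twice the Lagrange multiplier of this constraint. We set $S=\{|u|\le c\}$. Outside $S$ the flow solves the Stokes equations.

Our standing assumption on a sequence is the following.

**(A)** *The pairs $(\rho_k,u_k)$ are stationary and $\sup_k\mathcal J_k(\rho_k,u_k)<\infty$. If $g=0$, then also $\limsup_k\mathcal J_k(\rho_k,u_k)<0$.*

The upper bound holds, for instance, if the pairs come from a descent method that is started for every $k$ from the same admissible black–white pair. The last requirement only excludes limits that are at rest.

### 2.3. *Estimates for the Stokes Equations*

We use the standard local $H^2$ estimates for the Stokes equations, in the interior and at smooth parts of the boundary [Ga, Chapter IV]. In particular, a solution in a disc $B_r$ with force $F$ satisfies
$$\operatorname*{osc}_{B_{r/2}}u+\|\nabla u\|_{L^2(B_{r/2})}+r\|(\nabla^2u,\nabla p)\|_{L^2(B_{r/2})}\le C\big(r^{-1}\|\nabla u\|_{L^1(B_r)}+r\|F\|_{L^2(B_r)}\big). \tag{3}$$
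To see this, subtract the solution with force $F$ and zero boundary values; the remainder is biharmonic.

## 3. Estimates Independent of the Permeability

In this section $O\subset\mathbb R^2$ is a bounded open set, $u\in H^1(O)$ satisfies (1) and (2) in $O$, and $L>0$ is a number with $\sqrt\Lambda+\|f\|_{L^2(O)}\le L$. All constants $C$ are absolute. Note that $u\in H^2_{\rm loc}$ is continuous and that $p\in H^1_{\rm loc}$. The rescaled field $u(x_0+r\,\cdot)$ satisfies the same hypotheses, with the same $c$ and with $rL$ in place of $L$. We write $u_{x,r}$ for the mean of $u$ over $B_r(x)$, and $E(x,r)=\int_{B_r(x)}|\nabla u|^2$.

Condition (2) enters through the function $W=\beta\min\{|u|^2,c^2\}$, which satisfies
$$\nabla W=a\nabla|u|^2,\qquad W=a|u|^2+\Lambda\rho,\qquad 0\le a|u|^2\le W\le\Lambda\qquad\text{a.e.} \tag{4}$$

For a smooth vector field $\xi$, put $M_\xi=(\operatorname{div}\xi)I-\nabla\xi$ and $\mathcal L_\xi u=(\xi\cdot\nabla)u+M_\xi u$. If $u=\nabla^\perp\psi$ locally, then $\mathcal L_\xi u=\nabla^\perp(\xi\cdot\nabla\psi)$, so this field is solenoidal. Set
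$$Q_\xi(u)=\nabla u:(\nabla u\,\nabla\xi)-\tfrac12|\nabla u|^2\operatorname{div}\xi+\nabla u:\nabla(M_\xi u).$$
This is a quadratic form in $\nabla u$ plus a term bounded by $C|\nabla^2\xi||u||\nabla u|$. At a point where $\nabla\xi=\lambda I$, the quadratic form equals $\lambda|\nabla u|^2$.

We also identify vectors with complex numbers and use the Wirtinger derivatives $\partial$ and $\bar\partial$. Put
$$\omega=\operatorname{curl}u,\qquad w=2i\bar u,\qquad G=\partial w,\qquad h=\omega+ip,\qquad \mathcal R=\tfrac i2(Gf-\omega\bar f).$$
Then $\bar\partial w=\omega$ and $2|\nabla u|^2=\omega^2+|G|^2$.

**Lemma 3.1.** *For every $\xi\in C_c^\infty(O)$,*
$$\int_O\Big(Q_\xi(u)-\tfrac12W\operatorname{div}\xi+a\,u\cdot M_\xi u-f\cdot\mathcal L_\xi u\Big)=0. \tag{5}$$
*Moreover, in the sense of distributions,*
$$\bar\partial(Gh)-i\,\partial(\omega p)=\partial W+\mathcal R, \tag{6}$$
$$\bar\partial(w\,\partial h)=\partial\big(\omega^2-\Lambda\rho+\tfrac i2wf\big)-\mathcal R. \tag{7}$$

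*Proof.* Test (1) with $\mathcal L_\xi u$, use (4), and integrate the term $\frac12\xi\cdot\nabla(|\nabla u|^2+W)$ by parts. This gives (5).

In complex notation, (1) reads $\bar\partial h=\frac14a\bar w+\frac i2f$. Since $4\partial|u|^2=G\bar w+\omega w$, we obtain from (4) that
$$G\,\bar\partial h+\omega\,\partial\bar h=\partial W+\mathcal R .$$
This is (6), because $\bar\partial G=\partial\omega$. It also gives
$$\bar\partial(w\,\partial h)-\partial(w\,\bar\partial h)=\omega\,\partial h-G\,\bar\partial h=\partial(\omega^2-W)-\mathcal R .$$
Since $w\,\bar\partial h=a|u|^2+\frac i2wf$, (7) follows. □

Identities (6) and (7) play the part that the Hopf differential plays for the Laplacian in [DHN]. A small obstacle in a planar flow normally causes a logarithmic variation of the velocity. The next lemma shows that stationarity suppresses the logarithm.

**Lemma 3.2.** *If $B_R(x)\subset O$, $0<\varepsilon\le R$, and $S\cap B_R(x)\subset\overline B_\varepsilon(x)$, then*
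$$|u_{x,R}-u_{x,\varepsilon}|\le C\big(E(x,R)^{1/2}+LR\big).$$

*Proof.* We may take $x=0$ and $R=1$. Put $N=E(0,1)^{1/2}+L$. By Poincaré's inequality we may assume that $\varepsilon<1/100$.

Let $(v,p_v)$ solve the Stokes equations in $B_1$ with force $f$ and zero boundary values, so that $\|v\|_{H^2}+\|p_v\|_{H^1}\le CN$. We mark with a tilde the quantities belonging to $(u-v,p-p_v)$. In the annulus $\varepsilon<|z|<1$, the functions $\tilde h$ and $\kappa=\tilde G-\frac12\bar z\tilde h'$ are holomorphic. Interior estimates give $|z||\nabla\tilde u|+|z|^2|\tilde h'|\le CN$ for $2\varepsilon\le|z|\le\frac12$. After a constant is added to $p$, it follows that $|z\tilde h|+|z\kappa|\le CN$ there.

Let $A$ be the coefficient of $z^{-1}$ in the Laurent series of $\tilde h$. The form
$$d\tilde w=\tfrac12d(\bar z\tilde h)+\kappa\,dz+\tfrac12\overline{\tilde h\,dz}$$
has zero period, so the corresponding coefficient of $\kappa$ is $\bar A/2$. Put $\delta(z)=|z|+\varepsilon/|z|$. Cauchy's estimates for the Laurent coefficients of $z\tilde h$ and $z\kappa$ yield
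$$z\tilde h=A+O(N\delta),\qquad z\tilde G=\tfrac12\big(\bar A-A\bar z/z\big)+O(N\delta),\qquad 4\varepsilon\le|z|\le\tfrac14. \tag{8}$$

Let $r=\sqrt\varepsilon$, and let $\eta$ be a standard radial cut-off function, equal to $1$ on $B_r$ and supported in $B_{2r}$. Test (6) with $z\eta$ and take real parts. Since $\partial(z\eta)$ is real, the term containing $\omega p$ drops out, and
$$\Big|\operatorname{Re}\int z^2Gh\,\frac{\eta'(|z|)}{2|z|}\Big|\le CN^2r .$$
On $B_{2r}\setminus B_r$, the functions $h$ and $G$ differ from the leading terms given by (8) by at most $CN\sqrt r$ in $L^2$. Here we use the $L^4$ bounds for $\nabla v$ and $p_v$. The leading terms have $L^2$ norm at most $C|A|$, and they contribute $-\frac\pi2|A|^2$ to the integral. Thus $|A|^2\le C(|A|N\sqrt r+N^2r)$, that is, $|A|\le CN\varepsilon^{1/4}$.

By (8), $|z||\nabla\tilde u|\le CN(\varepsilon^{1/4}+\delta(z))$. Integrating along rays and circles, we find that the oscillation of $\tilde u$ on $\{4\varepsilon\le|z|\le\frac14\}$ is at most $CN$. The same then holds for $u$. Poincaré's inequality in $B_{8\varepsilon}$ and in $B_1$ completes the proof. □

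**Lemma 3.3.** *Let $x\in S$ and $B_r(x)\subset O$. Then*
$$|u_{x,r}|\le c+C\big(E(x,r)^{1/2}+Lr\big). \tag{9}$$
*If also $B_{2r}(x)\subset O$, then*
$$E(x,r)\le C\big(E(x,2r)-E(x,r)+L^2r^2+c^2\big), \tag{10}$$
*and the term $c^2$ can be omitted when $|u_{x,r}|\ge2c$.*

*Proof.* We construct discs $B_{r_j}(x_j)$ with $x_j\in S$, starting from $B_r(x)$. Put $N_j=E(x_j,r_j)^{1/2}+Lr_j$. Let $y$ be a point of $S\cap\overline B_{r_j/2}(x_j)$ farthest from $x_j$, and let $\varepsilon=|y-x_j|$.

If $\varepsilon=0$, Lemma 3.2 applies with arbitrarily small inner radius. It gives $|u_{x_j,r_j}-u(x_j)|\le CN_j$, and we stop.

If $\varepsilon>0$, the discs of radius $\varepsilon/2$ about $x_j$ and $y$ are disjoint and lie in $B_{r_j}(x_j)$. Let $B_{r_{j+1}}(x_{j+1})$ be the one with less Dirichlet energy. Then $N_{j+1}\le2^{-1/2}N_j$. Lemma 3.2 in $B_{r_j/2}(x_j)$ and Poincaré's inequality in $B_{r_j}(x_j)$ and $B_{3\varepsilon/2}(x_j)$ give $|u_{x_{j+1},r_{j+1}}-u_{x_j,r_j}|\le CN_j$.

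If the process never stops, the discs shrink to a point of $S$. In either case, summation gives (9).

Now use (5) with $\xi(y)=\eta(y)(y-x)$, where $\eta$ is a standard cut-off function between $B_r(x)$ and $B_{2r}(x)$. On $B_r(x)$ we have $Q_\xi(u)=|\nabla u|^2$. Put $P=(E(x,2r)-E(x,r))^{1/2}+Lr$. From (4) and Poincaré's inequality we get
$$E(x,r)\le CP\big(P+E(x,r)^{1/2}+|u_{x,r}|\big).$$
Inserting (9) proves (10). If $|u_{x,r}|\ge2c$, the term $c$ in (9) can first be absorbed into the left-hand side. □

**Proposition 3.4** (Hölder Estimate). *There is an absolute constant $\sigma\in(0,\frac12]$ such that, whenever $B_{4R}(x_0)\subset O$,*
$$E(x,r)\le C(r/R)^{2\sigma}\big(E(x_0,4R)+L^2R^2\big)\qquad\text{for }x\in B_R(x_0),\ 0<r\le R. \tag{11}$$

*Proof.* Let $y\in S\cap B_{2R}(x_0)$ and $c/L\le r\le R$. Widman's hole-filling device [Wi] turns (10) into $E(y,r)\le\theta E(y,2r)+CL^2r^2$ with an absolute $\theta<1$. Iteration gives the bound in (11) for such centers and for $c/L\le r\le2R$. By inclusion of discs, (11) follows for all $x\in B_R(x_0)$ and
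$$r\ge r_x:=\min\big\{R,\max\{\operatorname{dist}(x,S),c/L\}\big\}.$$

Suppose that $r_x>0$. Either $B_{r_x}(x)$ misses $S$, or $r_x\le c/L$ and $|au|\le\Lambda/c$. In both cases $\|f-au\|_{L^2(B_{r_x}(x))}\le CL$. Hence (3) and the embedding $H^1\subset L^4$ give $E(x,r)\le C(r/r_x)(E(x,r_x)+L^2r_x^2)$ for $r<r_x$. This proves (11). □

The last estimate is a pointwise Hardy inequality in the sense of [Ha]. The equations take the place of the usual thickness assumption on $S$.

**Proposition 3.5** (Hardy Inequality). *There is a function $\mathcal M\ge0$ with $\|\mathcal M\|_{L^2(O)}\le C\||\nabla u|+L\|_{L^2(O)}$ such that*
$$|u(x)|\le2c+\operatorname{dist}(x,S)\,\mathcal M(x)\qquad\text{whenever }\operatorname{dist}(x,S)<\tfrac12\operatorname{dist}(x,\partial O).$$

*Proof.* For $1\le q\le2$ put $F(x,r)=\int_{B_r(x)}(|\nabla u|+L)^q$. Let $y\in S$, $B_r(y)\subset O$, and $|u_{y,r/8}|\ge2c$. We claim that some $y'\in S\cap\overline B_{r/2}(y)$ satisfies
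$$F(y',r/32)\le\theta F(y,r),$$
where $\theta<1$ is absolute and, in particular, independent of $q$.

Let $\mathcal A=B_{r/2}(y)\setminus\overline B_{r/16}(y)$. If $S$ meets $\mathcal A$, we have two disjoint discs of radius $r/32$ centered in $S$, and one of them works with $\theta=\frac12$. If $S$ misses $\mathcal A$, we use (10) at radius $r/8$, without the term $c^2$, and then (3) on discs in $\mathcal A$. This gives
$$E(y,r/8)^{1/2}\le Cr^{-1}\int_{\mathcal A}(|\nabla u|+L).$$
By Hölder's inequality, $F(y,r/32)\le C(F(y,r)-F(y,r/32))$, so $y'=y$ works.

Fix $q<2$ with $32^{2-q}\theta<1$. Start from any disc $B_r(y)\subset O$ with $y\in S$, and iterate the claim for as long as it applies. The numbers $e_j=(r_j^{q-2}F(y_j,r_j))^{1/q}$ decay geometrically. By Poincaré's inequality, $u_{y_j,r_j}$ differs from $u_{y_j,r_j/8}$ and from $u_{y_{j+1},r_{j+1}}$ by at most $Ce_j$. The process either stops at a mean of modulus less than $2c$ or converges to a point of $S$. Therefore $|u_{y,r}|\le2c+Ce_0$.

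Finally, let $x\notin S$ be as in the statement, let $r=\operatorname{dist}(x,S)$, and let $y\in S$ be nearest to $x$. By (3) in $B_r(x)$ and Poincaré's inequality in $B_{2r}(x)$,
$$|u(x)|\le2c+Cr\big(r^{-2}F(x,2r)\big)^{1/q}.$$
The maximal theorem in $L^{2/q}$ finishes the proof. □

## 4. Existence of Pure Stokes Limits

**Theorem 4.1** (Limits of Stationary Pairs). *Assume* (A). *Then $\{\Lambda_k\}$ is bounded, and $\{u_k\}$ is bounded in $H^1(\Omega)$ and in $C^{0,\sigma}_{\rm loc}(\Omega)$. Consider any subsequence (there is at least one) along which*
$$\Lambda_k\to\Lambda,\qquad \rho_k\overset{*}{\rightharpoonup}\rho\ \text{ in }L^\infty(\Omega),\qquad u_k\rightharpoonup u\ \text{ in }H^1(\Omega). \tag{12}$$
*Then $u_k\to u$ locally uniformly, $\int_\Omega\rho\le\gamma|\Omega|$, and $\rho=1$ a.e. on the open set $\{u\ne0\}$. In this set $u_k\to u$ in $H^2_{\rm loc}$, and $-\Delta u+\nabla p=f$ for some pressure $p$.*

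*Proof.* By (A) and Friedrichs' inequality, $\|u_k\|_{H^1}$ and $\int a_k|u_k|^2$ are bounded. In particular, $f_k\to f$ in $L^2$. Take any subsequence along which $\rho_k$ and $u_k$ converge as in (12). Then $\int(1-\rho)|u|^2=0$ and $\int\rho\le\gamma|\Omega|$.

The limit $u$ is not identically zero, since either $g\neq0$ or $\mathcal J^{\mathcal S}(u)<0$. Hence $\rho$ is not constant, and $\int\rho\operatorname{div}\xi\ne0$ for some $\xi\in C_c^\infty(\Omega)$. By (4) and (5), the numbers $\Lambda_k\int\rho_k\operatorname{div}\xi$ are bounded. So $\Lambda_k$ is bounded along this subsequence. Every subsequence contains one of this kind, and therefore the whole sequence $\{\Lambda_k\}$ is bounded.

Proposition 3.4 now applies with one value of $L$ for all $k$, and Morrey's lemma gives the Hölder bound. Since $c_k=(\Lambda_k/\beta_k)^{1/2}\to0$, each compact subset of $\{u\ne0\}$ misses $S_k$ for large $k$. Estimate (3) gives a local $H^2$ bound in $\{u\neq0\}$, and hence strong local convergence in $H^1$. Applied to differences, it then gives the convergence of $\nabla^2u_k$ and $\nabla p_k$. □

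## 5. Inlets and Outlets

In this section and the next we impose the following condition. Put $\Gamma_*=\{g\ne0\}$, and call the points of $\overline{\Gamma_*}\setminus\Gamma_*$ *edges*.

**(G)** *The field $g$ is continuous and has zero flux through each component of $\Gamma$. Both $\Gamma$ and $g$ are of class $C^\infty$ near every point of $\Gamma_*$. Near every edge there are $C^\infty$ coordinates $(s,t)$, centered at the edge, and an integer $m\ge1$ such that $\Omega$ is given either by $t>0$ or by $s,t>0$, and $g=\pm\nabla^\perp(s_+^{m+1})$ on $\Gamma$.*

Here $\nabla^\perp$ is taken in the original variables. Edges are isolated, so there are finitely many.

The condition holds for $g=0$ in any Lipschitz domain. It also holds for finitely many normal parabolic profiles, with total flux zero, on disjoint closed segments of the sides of a rectangle. The segments may end at corners. In that case $m=1$, $t$ is the distance to the side, and $s^2$ is the absolute value of the flux counted from the edge.

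**Lemma 5.1.** *Assume* (A) *and* (G). *Every point of $\Gamma_*$ has a neighborhood that misses $S_k$ for all large $k$.*

*Proof.* Suppose that, along a subsequence, points of $S_k$ tend to $x_0\in\Gamma_*$.

*Step 1: rescaling.* Fix a small $r_0$ with $\Gamma\cap\overline B_{r_0}(x_0)\subset\Gamma_*$. Each $u_k$ is continuous up to $\Gamma_*$, and $c_k\to0$. So for large $k$ the set $S_k\cap\overline B_{r_0}(x_0)$ is a compact subset of $\Omega$. Let $y_k$ maximize $(r_0-|y-x_0|)/d_\Gamma(y)$ on it, with maximum $R_k\to\infty$. Put $\varepsilon_k=d_\Gamma(y_k)$, so that $\varepsilon_k\to0$. By maximality, $d_\Gamma\ge\varepsilon_k/2$ on $S_k\cap B_{R_k\varepsilon_k/2}(y_k)$.

Translate, rotate, and dilate so that $y_k$ goes to $i$ and a nearest boundary point goes to $0$. The domains converge to the upper half-plane $\mathbb H$, and the boundary data converge, along a subsequence, to a constant $v_0\ne0$. The rescaled flows $v_k$ have bounded Dirichlet energy, and their constants $L$ tend to zero. By Proposition 3.4 we may assume that $v_k\to v$ locally uniformly in $\mathbb H$, where
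$$\nabla v\in L^2(\mathbb H),\qquad v=v_0\ \text{ on }\mathbb R,\qquad v(i)=0 .$$
We may also assume that $|\nabla v_k|^2$ and $(\operatorname{curl}v_k)^2$ converge weakly\* to finite measures $\mu$ and $\nu$ on $\mathbb H$.

Let $Y$ be the set of limit points of the rescaled sets $S_k$. It is closed and lies in $\{\operatorname{Im}z\ge\frac12\}$. If $z\in Y$ and $y=\operatorname{Im}z$, then (9) gives $|v_{z,y/2}|^2\le C\mu(\mathbb H\setminus B_{|z|/2})$. On the other hand,
$$|v_{z,y/2}-v_0|\le C\|\nabla v\|_{L^2(\mathbb H\setminus B_{|z|/2})}.$$
This is Poincaré's inequality in $\mathbb H\cap B_{2y}(z)$ if $y\le|z|/4$, and in $\mathbb H\cap(B_{2|z|}\setminus B_{|z|/2})$ otherwise. Both right-hand sides tend to zero as $|z|\to\infty$, so $Y$ is compact.

In the unbounded component of $\mathbb H\setminus Y$, the convergence holds in $H^2_{\rm loc}$, and $v$ is a force-free Stokes flow that is smooth up to $\mathbb R$. From now on $w,\omega,p,h$ refer to $v$. Thus $h$ is holomorphic in this component, and $w=w_0\ne0$ on $\mathbb R$.

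Let $\xi$ be a polynomial in $z$, and let the half-disc $B_R^+$ contain $Y$. Take $\eta\in C_c^\infty(B_R^+)$ equal to $1$ except near $\partial B_R^+$. Test (7) for $v_k$ with $\xi\eta$, let $k\to\infty$, and then let $\eta$ tend to the indicator function of $B_R^+$. This gives
$$\oint_{\partial B_R^+}\xi\,\big(wh'\,dz+\omega^2\,d\bar z\big)=-2i\int_{B_R^+}\xi'\,d\nu. \tag{13}$$

*Step 2: behavior at infinity.* Scaled interior and boundary estimates give $|z||\nabla w|+|z|^2|h'|\le C$ for large $|z|$. We normalize $p$ so that $h=O(1/|z|)$.

Let $P$ be a primitive of $h$ outside a large half-disc. The function
$$\kappa=w-w_0-\tfrac12(\bar z-z)h-\tfrac12\bar P$$
is holomorphic there, satisfies $\kappa'=O(1/|z|)$, and equals $-\frac12\bar P$ on both real rays. Therefore the formula $P(z)=-2\overline{\kappa(\bar z)}$ extends $P$ to a single-valued holomorphic function outside a disc, with $P'=O(1/|z|)$. Its Laurent expansion gives $h=\lambda z^{-2}+O(|z|^{-3})$ for some $\lambda\in\mathbb C$, and
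$$2(w-w_0)=\lambda(\bar z-z)z^{-2}-\bar\lambda/\bar z+\bar\lambda/z+O(|z|^{-2}).$$

The field $v-v_0$ is solenoidal in all of $\mathbb H$ and vanishes on $\mathbb R$. It therefore has no flux through large semicircles, which means that $\operatorname{Re}\int(w-w_0)\,dz=0$ on them. By the expansion, this integral tends to $\pi\operatorname{Im}\lambda$. Hence $\lambda$ is real.

*Step 3: contradiction.* Take $\xi=1$ in (13) and let $R\to\infty$. Since $\int_{\mathbb R}h'=0$, we obtain $\int_{\mathbb R}\omega^2=0$. So $h=ip$ on $\mathbb R$. This forces $\lambda=0$, and thus $h=O(|z|^{-3})$ and $h'=O(|z|^{-4})$.

The semicircles now contribute nothing in the limit for $\xi=z$ and $\xi=z^2$. Integrating by parts on $\mathbb R$, we get
$$2\nu(\mathbb H)=w_0\int_{\mathbb R}p\,dx,\qquad 2\int_{\mathbb H}z\,d\nu=w_0\int_{\mathbb R}xp\,dx .$$
If $\nu\ne0$, the first identity shows that $w_0$ is real. The second then gives $\int\operatorname{Im}z\,d\nu=0$, which is impossible.

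Hence $\nu=0$, so $\omega=0$ and $w$ is holomorphic in $\mathbb H$. Being constant on $\mathbb R$, it is constant. This contradicts $v(i)=0$. □

## 6. Black–White Critical Points as Limits of Stationary Pairs

Throughout this section we assume (A), (G), and (12). We shall write the dissipated power as the work done at the boundary and follow this work along the streamlines of the limit. The streamlines issuing from the edges need a separate argument.

Passing to a further subsequence, we may assume that $d_k=\operatorname{dist}(\cdot,S_k\cup\Gamma)$ converges uniformly to a function $d$. We may also assume that $|\nabla u_k|^2$ converges weakly\* to a measure $\mu$ on $\overline\Omega$, and that $\int a_k|u_k|^2$ converges. Put
$$Z=\{x\in\Omega\mid d(x)=0\},\qquad K=Z\cup(\Gamma\setminus\Gamma_*),\qquad D=\overline\Omega\setminus K .$$
Then $u=0$ on $Z$, and so $\nabla u=0$ a.e. on $Z$.

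By Lemma 5.1, $K$ is compact, and every compact subset of $D$ misses $S_k$ for large $k$. As in Theorem 4.1, it follows that $u_k\to u$ in $H^2$ and $\nabla p_k\to\nabla p$ in $L^2$, locally in $D$ and up to $\Gamma_*$. Here $(u,p)$ solves the Stokes equations in $D\cap\Omega$. We fix $p$ on each component of $D$.

Proposition 3.5 gives
$$(|u_k|-2c_k)_+\le d_k\big(\mathcal M_k+2|u_k|/d_\Gamma\big)\quad\text{in }\Omega, \tag{14}$$
with $\mathcal M_k$ bounded in $L^2(\Omega)$. Taking a weak limit in (14), and summing (3) over a Whitney covering of $\{d>0\}$, we obtain
$$|u|\le d\,\big(\mathcal M+2|u|/d_\Gamma\big)\ \text{ with }\mathcal M\in L^2(\Omega),\qquad \int_{\{d>0\}}d^2\big(|\nabla^2u|^2+|\nabla p|^2\big)<\infty. \tag{15}$$

Put $V=\frac12\nabla|u|^2$. By (15), the functions $|V|/d$, $|\nabla V|$, and $u\cdot\nabla p$ are integrable on the part of $\{d>0\}$ lying in any compact subset of $\Omega$. We extend them by zero to $Z$. Multiplying $V$ by $\min\{1,(d/\varepsilon-1)_+\}$ and letting $\varepsilon\to0$, we see that $V\in W^{1,1}_{\rm loc}(\Omega)$. Together with the regularity at $\Gamma_*$, this gives
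$$V\in W^{1,1}_{\rm loc}(\Omega\cup\Gamma_*),\qquad \operatorname{div}V=|\nabla u|^2-f\cdot u+u\cdot\nabla p. \tag{16}$$

For $\varphi\in H^{1/2}(\Gamma)$ with zero total flux, define
$$\ell_k(\varphi)=\int_\Omega\nabla u_k:\nabla v+(a_ku_k-f_k)\cdot v,$$
where $v\in H^1(\Omega)$ is any solenoidal field with trace $\varphi$. By (1), the choice of $v$ does not matter.

Call $\varphi$ *balanced* if its support is a compact subset of $\Gamma_*$ and it has zero flux through $\Gamma\cap D'$ for every component $D'$ of $D$. For such a field, $\ell_k(\varphi)=\int_\Gamma\varphi\cdot(\partial_nu_k-p_kn)$. This integral does not change if a different constant is added to $p_k$ on each component. Hence
$$\ell_k(\varphi)\to\int_\Gamma\varphi\cdot(\partial_nu-pn)\qquad\text{for balanced }\varphi. \tag{17}$$

By (G), $u=\nabla^\perp\psi$ for some $\psi\in H^2(\Omega)\subset C(\overline\Omega)$, and the set $\Sigma_0=\psi(\Gamma\setminus\Gamma_*)$ is finite. For $b\in C^\infty(\mathbb R)$, the field $b(\psi)u$ is solenoidal and belongs to $H^1(\Omega)$. Put
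$$I(b)=\int_\Omega b(\psi)\big(|\nabla u|^2-f\cdot u\big)+V\cdot\nabla\big(b(\psi)\big).$$
A Sard property of the stream function is used for a related approximation problem in [DW].

**Lemma 6.1.** *For every $b\in C^\infty(\mathbb R)$ and every component $D'$ of $D$, the field $b(\psi)g$ has zero flux through $\Gamma\cap D'$. If $b$ vanishes near $\Sigma_0$, then $\ell_k(b(\psi)g)\to I(b)$.*

*Proof.* We first show that the compact set $\Sigma=\psi(K)$ has measure zero. Let $\Phi=|u|/d+|\nabla u|$ on $\{d>0\}$ and $\Phi=0$ on $Z$. By (15), $\Phi\in L^2_{\rm loc}(\Omega)$. Cover a compact part of $Z$ by those squares $Q$ of a grid of small side $r$ that meet it. On each of them,
$$\operatorname*{osc}_Q\psi\le C\big(\|u\|_{L^2(Q)}+r\|\nabla u\|_{L^2(Q)}\big)\le Cr\|\Phi\|_{L^2(Q)}.$$
There are $O(r^{-2})$ squares. So the sum of the oscillations is bounded by a constant times the $L^2$ norm of $\Phi$ over the part of $\{0<d\le2r\}$ in a fixed compact subset of $\Omega$. This tends to zero with $r$, and hence $|\Sigma|=0$.

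It follows that $u=0$ a.e. on $\psi^{-1}(\Sigma)$. Likewise $g\cdot n=0$ a.e. on $\Gamma\cap\psi^{-1}(\Sigma)$, because $\pm g\cdot n$ is the tangential derivative of $\psi$.

Choose smooth functions $b^j$ that vanish near $\Sigma$, satisfy $|b^j|\le|b|$, and tend to $b$ off $\Sigma$. The solenoidal field $b^j(\psi)u$ has compact support in $D$. Therefore
$$\int_{\Gamma\cap D'}b^j(\psi)\,g\cdot n=0,\qquad \int_\Omega b^j(\psi)\,u\cdot\nabla p=\int_\Gamma b^j(\psi)\,p\,g\cdot n .$$
Dominated convergence in the first identity proves the first claim.

If $b$ vanishes near $\Sigma_0$, then $b(\psi)$ has compact support in $\Omega\cup\Gamma_*$, and we may pass to the limit in the second identity as well. With (16) this gives
$$I(b)=\int_\Gamma b(\psi)\,g\cdot\partial_nu-\int_\Omega b(\psi)\,u\cdot\nabla p=\int_\Gamma b(\psi)\,g\cdot(\partial_nu-pn).$$
The field $b(\psi)g$ is balanced, so (17) applies. □

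Fix an even function $\vartheta\in C^\infty(\mathbb R;[0,1])$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For small $\delta>0$ put
$$b_\delta(\tau)=\sum_{\tau_0\in\Sigma_0}\vartheta\Big(\frac{\tau-\tau_0}{\delta}\Big),\qquad T=\Gamma_*\cap\psi^{-1}(\Sigma_0).$$
At an edge $x_0$ we use the coordinates from (G), and we write $\tilde\psi=\psi(x_0)\pm s_+^{m+1}$ and $\zeta(s)=\vartheta(s/s_0)$. The number $s_0<1$ is chosen so small that the patches $\{|s|,|t|\le s_0\}$ of different edges are disjoint, and that on each patch $\psi$ takes no value in $\Sigma_0$ other than $\psi(x_0)$. In particular, $T$ is a compact subset of $\Gamma_*$ that misses the patches.

The function $\Psi=\psi-\tilde\psi$ belongs to $H^2$ on the patch and vanishes on $\Gamma$ together with its gradient. Hardy's inequality therefore gives, near the edge,
$$|\nabla\Psi|/d_\Gamma\in L^2,\qquad |\Psi|/d_\Gamma^2\in L^2. \tag{18}$$

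**Lemma 6.2.** *As $\delta\to0$, $I(b_\delta)\to\int_Tg\cdot\partial_nu$.*

*Proof.* On each patch put
$$H=|\nabla\Psi|+|\Psi|/s+t,\qquad \chi=\zeta(s)\,\vartheta(H/s^m)\qquad\text{for }s>0,$$
and let $\chi=0$ elsewhere in $\Omega$. On the set $\{\chi\ne0\}$ we have
$$t\le s^m,\qquad |u|\le Cs^m,\qquad |\psi-\psi(x_0)|\ge\tfrac12s^{m+1},\qquad |\nabla\chi|\le Cs^{-m}(1+|\nabla u|). \tag{19}$$
In particular, $|\nabla\chi||V|\in L^1(\Omega)$.

We claim that $(1-\chi)|u|/d_\Gamma$ is square integrable near every point of $\Gamma\setminus\Gamma_*$. Away from the edges this is Hardy's inequality. Near an edge, $\zeta=1$ and $|u|\le|\nabla\Psi|+Cs_+^m$. If $s\le t$, then $s_+^m\le Cd_\Gamma$. If $s>t$ and $\chi\ne1$, then $d_\Gamma$ is comparable to $t$ and
$$s^m\le4H\le4\big(|\nabla\Psi|+|\Psi|/t+t\big).$$
The claim follows from (18).

By the claim and (15), the functions $(1-\chi)|\nabla V|$ and $(1-\chi)|V|/d_\Gamma$ are integrable near $\Gamma\setminus\Gamma_*$. Near a point of $\Gamma_*$ in a patch we have $\chi=\zeta(s)$, because $H$ is continuous there and vanishes on $\Gamma$. Together with (16), this shows that $V_1=(1-\chi)V$ belongs to $W^{1,1}(\Omega)$, that its trace vanishes on $\Gamma\setminus\Gamma_*$, and that $V_1\cdot n=g\cdot\partial_nu$ on $T$. Hence
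$$I(b_\delta)=\int_\Omega b_\delta(\psi)\big(|\nabla u|^2-f\cdot u-\operatorname{div}V_1\big)+\int_\Gamma b_\delta(\psi)\,V_1\cdot n+\int_\Omega\chi\,b_\delta'(\psi)\,V\cdot\nabla\psi .$$

The first term tends to zero, since $u$, $\nabla u$, $V_1$, and $\nabla V_1$ vanish a.e. on $\psi^{-1}(\Sigma_0)$. The second tends to $\int_Tg\cdot\partial_nu$. By (19), the last integrand is supported where $s^{m+1}\le\delta$ and $t\le s^m$. It is bounded there by $C\delta^{-1}s^{2m}|\nabla u|\le C|\nabla u|$, so its integral tends to zero. □

It remains to estimate the work that $u_k$ does near the edges, where we have no uniform bound on the pressure. We avoid the pressure by producing the boundary data there through a dilation.

**Lemma 6.3.** *There are fields $g_\delta\in H^{1/2}(\Gamma)$ with zero total flux such that*
$$\lim_{\delta\to0}\lim_{k\to\infty}\ell_k\big(b_\delta(\psi)g-g_\delta\big)=\int_Tg\cdot\partial_nu,\qquad \limsup_{\delta\to0}\limsup_{k\to\infty}|\ell_k(g_\delta)|\le\frac12\sum_{\text{edges }x_0}\mu(\{x_0\}).$$

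*Proof.* On each patch let $r=(s^2+t^2)^{1/2}$ and
$$\xi_\delta=X(r)\,(s\,\partial_s+t\,\partial_t),\qquad X(r)=\frac{\zeta(r)}{(m+1)r^{m+1}}\int_0^{r^{m+1}}\vartheta(\tau/\delta)\,d\tau,$$
and put $\xi_\delta=0$ elsewhere. This field is smooth and tangent to $\Gamma$, and
$$\nabla\xi_\delta(x_0)=\frac{I}{m+1},\qquad \frac{|\xi_\delta|}r+|\nabla\xi_\delta|+r|\nabla^2\xi_\delta|\le C\min\{1,\delta r^{-m-1}\}. \tag{20}$$

For fixed $k$, the local Stokes estimates, summed over dyadic annuli about the edge, show that $r\nabla^2u_k\in L^2$. Thus $\mathcal L_{\xi_\delta}u_k\in H^1(\Omega)$. Since $\xi_\delta$ is tangential, the trace $g_\delta$ of this field depends only on $g$ and $\delta$. It is therefore also the trace of
$$\nabla^\perp(\xi_\delta\cdot\nabla\tilde\psi)=\pm(m+1)\nabla^\perp\big(X(r)s_+^{m+1}\big).$$
On the arc $\{t=0,\ 0<s<s_0\}$ this equals
$$g_\delta=\zeta(s)\,b_\delta(\psi)\,g\pm\Big(\int_0^{s^{m+1}}\vartheta(\tau/\delta)\,d\tau\Big)\nabla^\perp\zeta(s).$$
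The field $g_\delta$ has zero flux through each such arc and vanishes on the rest of $\Gamma$.

By Lemma 6.1, the fields $b_\delta(\psi)g-g_\delta$ are balanced. They are supported in one compact subset of $\Gamma_*$, and they converge boundedly to $\mathbf 1_Tg$. Since $g\cdot n=0$ a.e. on $T$, the first assertion follows from (17).

To compute $\ell_k(g_\delta)$, take $v=\mathcal L_{\xi_\delta}u_k$. The integration by parts in Lemma 3.1 produces no boundary term, because $\xi_\delta\cdot n=0$. So $\ell_k(g_\delta)$ equals the integral in (5) for $u_k$ and $\xi_\delta$. Let $N_\delta(x)$ be the norm of the quadratic form in $Q_{\xi_\delta}$ at $x$. It is continuous in $x$, and (4) gives
$$\limsup_k|\ell_k(g_\delta)|\le\int N_\delta\,d\mu+C\Big(\big\|(|\nabla^2\xi_\delta|+|\nabla\xi_\delta|)\,u\big\|_{L^2}+\|\nabla\xi_\delta\|_{L^1}+\|\xi_\delta\|_{L^\infty}\Big).$$

By (18), $|u|/r\in L^2$ near each edge. So (20) and dominated convergence show that the bracket tends to zero with $\delta$. By (20) again, the functions $N_\delta$ are uniformly bounded, tend to zero away from the edges, and equal $1/(m+1)\le\frac12$ at an edge. This proves the second assertion. □

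We can now prove the main result.

**Theorem 6.4** (Convergence of Stationary Approximations). *Let $\Omega\subset\mathbb R^2$, and assume* (A) *and* (G). *Along every subsequence satisfying* (12), *and there is at least one, the following statements hold in addition to those of Theorem 4.1.*

(i) *$u_k\to u$ strongly in $H^1(\Omega)$, the power dissipated in the porous material tends to zero, and $\mathcal J_k(\rho_k,u_k)\to\mathcal J^{\mathcal S}(u)$.*

(ii) *The limit is critical under domain variations:*
$$\int_\Omega\big(Q_\xi(u)-f\cdot\mathcal L_\xi u\big)=\frac\Lambda2\int_\Omega\rho\operatorname{div}\xi\qquad\text{for all }\xi\in C_c^\infty(\Omega). \tag{21}$$

(iii) *If $\Lambda>0$, or if $|\{u\ne0\}|=\gamma|\Omega|$, then $\rho_k\to\rho$ strongly in $L^1(\Omega)$, $\rho\in\{0,1\}$ a.e., and $\int_\Omega\rho=\gamma|\Omega|$.*

*Proof.* It suffices to argue along the further subsequence chosen at the start of this section. Let
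$$\mathcal E=\lim_k\int_\Omega\big(|\nabla u_k|^2+a_k|u_k|^2\big)-\int_\Omega|\nabla u|^2=\lim_k\ell_k(g)-I(1)$$
be the dissipation lost in the limit. Split
$$g=(1-b_\delta(\psi))g+\big(b_\delta(\psi)g-g_\delta\big)+g_\delta,$$
and apply $\ell_k$. Let $k\to\infty$ and then $\delta\to0$, using Lemmas 6.1–6.3. The two integrals over $T$ cancel, and we obtain
$$\mathcal E\le\frac12\sum_{\text{edges }x_0}\mu(\{x_0\}).$$
On the other hand, $\mu\ge|\nabla u|^2dx$, so $\sum\mu(\{x_0\})\le\mathcal E$. Hence $\mathcal E=0$, which proves (i). Statement (ii) follows by passing to the limit in (5), using (i) and (4).

If $|\{u\ne0\}|=\gamma|\Omega|$, then $\rho=\mathbf 1_{\{u\ne0\}}$ by Theorem 4.1. Weak convergence of functions with values in $[0,1]$ to an indicator function is strong, so (iii) holds in this case.

Suppose now that $\Lambda>0$. We claim that $w_k\partial h_k$ converges in $L^1(O)$ for every $O\Subset\Omega$. It converges on $O\cap\{d\ge\varepsilon\}$ for each $\varepsilon>0$. On the remaining set we use $|u_k|\le2c_k+(|u_k|-2c_k)_+$. For the first term, (3) and (i) give
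$$c_k\|\nabla h_k\|_{L^2(O)}\le Cc_k\big(1+\|a_ku_k\|_{L^2}\big)\le Cc_k+C\Big(\Lambda_k\int_\Omega a_k|u_k|^2\Big)^{1/2}\to0 .$$
For the second, (14) and (3), summed over Whitney discs, give for large $k$
$$\Big(\int_{O\cap\{d<\varepsilon\}}(|u_k|-2c_k)_+|\nabla h_k|\Big)^2\le C\int_{\{0<d_k<2\varepsilon\}}d_k^2|\nabla h_k|^2\le C\int_{\{d\le4\varepsilon\}}|\nabla u_k|^2+C\varepsilon^2 .$$
By (i), and because $\nabla u=0$ a.e. on $Z$, the right-hand side tends to zero as $k\to\infty$ and then $\varepsilon\to0$. This proves the claim.

We conclude as in Allard's strong constancy lemma [Al2]. Put $A_k=\Lambda_k\rho_k-\omega_k^2-\frac i2w_kf_k$, and let $\eta\in C_c^\infty(\Omega)$. By (7),
$$\partial(\eta A_k)=-\bar\partial(\eta\,w_k\partial h_k)+F_k,$$
where $F_k$ is bounded in $L^1$ and supported in $\operatorname{supp}\eta$. Therefore
$$\eta A_k=-\mathcal T(\eta\,w_k\partial h_k)+\frac1{\pi\bar z}*F_k ,$$
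where $\mathcal T=\bar\partial\partial^{-1}$ is a Calderón–Zygmund operator. The first term converges in measure, since $\mathcal T$ is of weak type $(1,1)$ [St, Chapter II]. The second is precompact in $L^1_{\rm loc}$.

Since $\omega_k^2$ and $w_kf_k$ converge in $L^1$ and $\Lambda>0$, the bounded sequence $\{\rho_k\}$ is precompact for local convergence in measure. Hence $\rho_k\to\rho$ in $L^1(\Omega)$. Finally, by (2),
$$\int_\Omega\rho_k(1-\rho_k)\le\int_{\{|u_k|=c_k\}}(1-\rho_k)\le\Lambda_k^{-1}\int_\Omega a_k|u_k|^2\to0,$$
so $\rho\in\{0,1\}$ a.e. The volume constraint is active for large $k$, because $c_k>0$. □

To interpret (21), suppose that a smooth wall separates a region where $u\ne0$ from a region where $\rho=0$. Integration by parts then gives $|\partial_nu|^2=\Lambda$ on the wall, which is Pironneau's condition of constant wall shear [Pi]. Identity (21) expresses this condition without any smoothness of the wall, in the manner of the variational solutions of [We] and [KW]. The hypothesis $\Lambda>0$ concerns the numbers $\beta_kc_k^2$, which can be monitored during a computation.

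## 7. Is Strong Convergence a Local Property?

The proof of Theorem 6.4 uses the fixed boundary condition, even to obtain convergence in the interior. The following example shows that the local equations and the bounds of Section 3 would not suffice.

**Example 7.1** (A Bundle of Thin Channels). Let $\Omega=(0,1)^2$, $f=0$, $\underline\alpha_k=0$, $\overline\alpha_k=k^3$, and $\gamma_k=\gamma$. Let $\varrho$ be the $1$-periodic extension of the indicator function of $(-\gamma/2,\gamma/2)$. Let $U_k$ be the $1$-periodic solution of $-U''+k(1-\varrho)U=1$. It is even, and
$$U_k'(y)=-y\ \text{ on }[0,\tfrac\gamma2],\qquad U_k(y)=\frac1k+\frac{\gamma\cosh\big(\sqrt k(\frac12-y)\big)}{2\sqrt k\,\sinh\big(\sqrt k(1-\gamma)/2\big)}\ \text{ on }[\tfrac\gamma2,\tfrac12].$$
Thus $U_k$ is positive and decreasing on $[0,\frac12]$. Put
$$u_k(x)=\big(k^{-1}U_k(kx_2),0\big),\qquad p_k(x)=-kx_1,\qquad \rho_k(x)=\varrho(kx_2).$$
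These functions satisfy (1) and (2), the volume constraint is active, and $\Lambda_k\to\gamma^2/4$. So $(\rho_k,u_k)$ is stationary for its own boundary values $g_k$, and its power $\frac12\int_0^1U_k$ is bounded.

The fields $u_k$ are uniformly Lipschitz and tend to zero uniformly, so $g_k\to0$ in $H^{1/2}(\Gamma)$. Nevertheless $\int_\Omega|\nabla u_k|^2\ge\gamma^3/12$ and $\rho_k\overset{*}{\rightharpoonup}\gamma$. Neither the velocity gradients nor the designs converge strongly in any subdomain.

## 8. Conclusions and Further Research

In the plane, global optimality is not needed in order to pass from porous designs to impermeable ones. Under (A), the limits of stationary pairs are pure Stokes flows. Under (G) as well, no power is lost and the limit satisfies the first-order condition of the black–white problem. We do not claim that the limit is optimal; for global minimizers that is the content of [Ev, Theorem 6.3].

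Three questions remain. The first is the three-dimensional case, where the complex identities are unavailable and thin filaments must be excluded as well as small grains. The second is whether (G) can be dropped for a fixed boundary velocity, for instance one with infinitely many inlets. The third is whether $\Lambda>0$ forces $\rho=\mathbf 1_{\{u\ne0\}}$, as it does for non-trivial solutions of the scalar problem [KW]. Our argument leaves room for regions of fluid at rest.
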